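\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{definition}{\sc Definition}
\newcommand{\E}{\mathbb{E}}

\title{\bf A Sharp Threshold for Uniqueness and Tractability of Production-Management Equilibria in Acyclic Organizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Members of an organization divide their effort between producing and managing, and they manage because they receive shares of what their subordinates produce. When an employee may answer to several managers, these choices feed back on one another. We determine how much reward sharing such networks can bear before their behavior becomes unpredictable.

We study the exponential productivity game of Nath and Narayanaswamy, without span-of-control attenuation, on all directed acyclic networks. Each agent influences all her descendants, and her shares sum to at most $h$. For every communication noise $\beta>0$ and management cost $b\ge0$ there is a critical cap $h_c$. Below it, every network has a unique Nash equilibrium, and best responses converge to it at a geometric rate independent of the network. Above it, some networks have exponentially many equilibria, finding an approximate equilibrium is PPAD-hard, and the best equilibrium output of $n$ agents is NP-hard to approximate within $n^c$ for some $c>0$. The normalized threshold $\beta h_c/(1+b)$ is at least an explicit constant $0.8741\ldots$ and tends to it as $\beta\to0$. We find it exactly for $\beta\ge3$. The same dichotomy holds for other multiplicative technologies, on the range of caps where best responses are regular (unique, analytic and strictly monotone). On that range, $h_c$ is exactly where linear stability of equilibria first fails.
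\end{abstract}

\noindent{\bf Keywords:} Organizational networks; Reward sharing; Nash equilibrium; Uniqueness; Stability; PPAD; Computational phase transition.

\section{Introduction}

An organization can choose its incentives sensibly only if it can foresee how its members will respond to them. \citet{NN} proposed a model of this response. Each agent splits her time between production and management. Management raises the productivity of the agents below her, and she is compensated with shares of their output. The designer picks the shares, and the agents settle on a Nash equilibrium.

In a hierarchy, an agent's choice depends only on her own subtree, so an equilibrium is found by working upward from the leaves. Many organizations are not hierarchies: an engineer may report both to a department head and to a project leader. The return to managing her then depends on what her other manager does. Feedback of this kind can run around the whole organization even though the reporting lines contain no cycle.

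For general networks, Nath and Narayanaswamy observed that the equilibrium is unique when a certain Jacobian matrix has norm below one at every effort profile. They singled out the relation between matrix stability, uniqueness and the convergence of local updates as a subject for further study. A sufficient condition leaves the designer's question open. How large can the shares be? And when they are larger, does prediction really fail, or only one method of proof?

We answer these questions for acyclic organizations. Taken as guarantees over all networks, uniqueness, fast convergence and computational tractability hold up to one and the same level of reward sharing, and all fail beyond it.

\subsection{Overview of the Main Results}

Our parameter is a cap $h$ on the total share held by any one agent, the same quantity that appears in the uniqueness condition of \citet{NN} for hierarchies. Theorem~\ref{thm:main} treats any multiplicative technology, on the range of caps where its best responses are regular. It gives a critical cap $h_c$. Below $h_c$, best responses converge geometrically to a unique equilibrium, whatever the size, depth and degrees of the network. Above $h_c$, equilibria can be numerous and unstable, and both the efforts and the output become hard to compute.

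Theorem~\ref{thm:ep} removes the restriction on the range for the exponential productivity model, where best responses can saturate or jump. Theorem~\ref{thm:location} locates the threshold in that model:
\[
h_c\sim 0.8741\ldots\cdot\frac{1+b}{\beta}\quad(\beta\to0),
\qquad\qquad h_c\to\frac{1+b}{2}\quad(\beta\to\infty).
\]
We make no claim at $h=h_c$ itself.

Both sides of the threshold are derived from one object, a feedback loop with gain above one. If no such loop exists, we construct a weight in which all best responses contract. If one exists, however weak its gain, we build from it departments that approximate arbitrary continuous functions. The main arguments are in Sections~\ref{sec:below} and~\ref{sec:above}, and the remaining proofs are in the appendices.

\section{An Acyclic Model of Influencer and Influencee}

An \emph{organization} is a directed acyclic graph on $n$ agents, together with reward shares. The \emph{influencers} $R_i$ of agent $i$ are her ancestors, and her \emph{influencees} $E_i$ are her descendants. She chooses a production effort $x_i\in[0,1]$ and spends $y_i=1-x_i$ on management. Her productivity and payoff are
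\[
p_i=\prod_{k\in R_i}g(x_k),\qquad u_i=p_if(x_i)+\sum_{j\in E_i}h_{ij}\,p_jx_j ,
\]
where $h_{ij}\ge0$. The organization has \emph{cap} $h>0$ if $\sum_jh_{ij}\le h$ for every $i$. The \emph{social output} is $\sum_ip_ix_i$. The pair $(f,g)$ is the \emph{technology}. We assume that $f$ is continuous and that $g$ is real analytic on $[0,1]$, with $g(0)=1$, $g'<0$ and $g(1)>0$.

For $j\in E_i$, let $C_{ij}=R_j\setminus(R_i\cup\{i\})$ be the \emph{co-managers} of $j$ from the point of view of $i$. Since $R_i\cup\{i\}\subseteq R_j$,
\begin{equation}\label{eq:stake}
u_i=p_i\,\bigl[f(x_i)+a_i\,g(x_i)\bigr],\qquad
a_i=\sum_{j\in E_i}h_{ij}\,x_j\prod_{k\in C_{ij}}g(x_k)\in[0,h].
\end{equation}
We call $a_i$ the \emph{stake} of agent $i$. It does not involve the efforts of $R_i\cup\{i\}$. Hence \eqref{eq:stake} also holds for independent mixed strategies, with every factor replaced by its expectation. An \emph{$\varepsilon$-Nash equilibrium} is a profile of possibly mixed strategies at which no agent can gain more than $\varepsilon$. In computational statements, shares are rational and mixed strategies have finite support.

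\begin{definition}[Regular Technology]
The technology is \emph{regular up to} $\bar h\in(0,\infty]$ if $f+ag$ has a unique maximizer $X(a)$ for every $a\in[0,\bar h)$, and $X$ is real analytic on $[0,\bar h)$ with $X(0)=1$, $X'<0$ and $X>0$.
\end{definition}

By the implicit function theorem, this holds for some $\bar h$ whenever $f$ is analytic with $f''<0$ and $f'(1)=0$. Write $W=g\circ X$, so that $W'>0$ and $0<W<1$. If $h<\bar h$, best responses are unique and all equilibria are pure. They correspond, through $x_i=X(a_i)$, to the fixed points of the map $\Phi:[0,h]^n\to[0,h]^n$ given by
\[
\Phi_i(\mathbf a)=\sum_{j\in E_i}h_{ij}\,X(a_j)\prod_{k\in C_{ij}}W(a_k).
\]
A round of simultaneous best responses applies $\Phi$ to the stakes. At an equilibrium, the Jacobian $D\Phi$ has the same spectrum as the Jacobian of the best response map in efforts.

The \emph{exponential productivity} (EP) model of \citet{NN} is\footnote{Their productivity has a further factor $\mu\le1$ for each influencer, which depends on her number of children. We set $\mu\equiv1$, as they do for balanced hierarchies. Factors in $(0,1]$ only reduce the coefficients in \eqref{eq:stake}, so Theorem~\ref{thm:main}(a) holds with them too.}
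\[
f(x)=x-\frac{x^2}2-b\,\frac{(1-x)^2}2,\qquad g(x)=e^{-\beta x},\qquad b\ge0,\ \beta>0 .
\]
In this model we use the normalized stake $\alpha=\beta a/(1+b)$ and the normalized cap $\theta=\beta h/(1+b)$. The derivative of $f+ag$ with respect to $y=1-x$ has the sign of $\alpha-\psi(y)$, where
\[
\psi(y)=y\,e^{\beta(1-y)} .
\]
If $\beta\le1$, then $\psi$ increases from $0$ to $1$. The best response solves $\psi(y)=\alpha$ for $\alpha<1$, and the model is regular up to the normalized cap $\bar\theta=1$.

If $\beta>1$, then $\psi$ increases on $[0,1/\beta]$ and afterwards falls to $\psi(1)=1$. The best response is either the smaller root of $\psi(y)=\alpha$ or $y=1$. The advantage of $y=1$ over the best $y\le1/\beta$ increases strictly with $\alpha$. It is negative at $\alpha=1$ and positive at $\alpha=\psi(1/\beta)$. So the model is regular up to the value $\bar\theta>1$ at which the two candidates tie, and there the best response jumps from some $\bar y<1/\beta$ to $1$. The tie condition is
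\begin{equation}\label{eq:jump}
\bar\theta=\psi(\bar y)=\frac\beta2+\bar y-\frac{\beta\bar y^2}2,
\qquad\text{which gives}\qquad \frac\beta2<\bar\theta\le\frac\beta2+\frac1{2\beta}.
\end{equation}

\subsection{Main Results}

Constants in the following statements depend only on the technology and on $h$.

\begin{theorem}[Sharp Threshold]\label{thm:main}
Let the technology be regular up to $\bar h$. There is $h_c\in(0,\bar h]$ with the following properties.
\begin{enumerate}
\item[(a)] If $h<h_c$, there are $M<\infty$ and $\kappa<1$ such that every organization of cap $h$ has a unique Nash equilibrium, and its Jacobian has spectral radius at most $\kappa$. After $t$ rounds of best responses from any profile, every effort is within $M\kappa^t$ of equilibrium. In particular, $O(\log(n/\varepsilon))$ rounds determine the social output within a factor $1+\varepsilon$.
\item[(b)] If $h_c<h<\bar h$, the following hold for organizations of cap $h$.
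\begin{enumerate}
\item[(i)] Some have $2^{\Omega(n)}$ pure Nash equilibria.
\item[(ii)] For some $\varepsilon>0$, finding an $\varepsilon$-Nash equilibrium is PPAD-hard, even if every agent has a bounded number of influencers and influencees.
\item[(iii)] For some $c>0$, it is NP-hard to approximate the largest social output of a Nash equilibrium within a factor $n^c$.
\item[(iv)] Some have an equilibrium whose Jacobian has a real eigenvalue at least $1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{theorem}[All Caps in the EP Model]\label{thm:ep}
In the EP model with any $\beta>0$ and $b\ge0$, statements (i)--(iii) hold for every $h>h_c$.
\end{theorem}

The normalized threshold $\theta_c(\beta)=\beta h_c/(1+b)$ does not depend on $b$. Let $z=0.2263\ldots$ be the unique root in $(0,\frac12)$ of the first equation below, and define $\theta_*$ by the second:
\begin{equation}\label{eq:star}
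\frac{1-z}{z}\,e^{4z-2}=1+ze^{-2z},\qquad \theta_*=\frac1{1+ze^{-2z}}=0.8741\ldots
\end{equation}

\begin{theorem}[Location of the Threshold]\label{thm:location}
In the EP model:
\begin{enumerate}
\item[(a)] $\theta_c(\beta)\ge\theta_*$ for every $\beta>0$.
\item[(b)] If $\beta\le1$, then $\theta_c(\beta)\le\theta_*e^{2\beta}$ and $\theta_c(\beta)<1$. Hence $\theta_c(\beta)\to\theta_*$ as $\beta\to0$.
\item[(c)] If $\beta\ge3$, then $\theta_c(\beta)$ equals the value $\bar\theta$ in \eqref{eq:jump}.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:ep} and~\ref{thm:location} are proved in Appendix~\ref{app:ep}. We note three consequences.
\begin{itemize}
\item Local stability implies global stability. Suppose that for some $h<\bar h$ the Jacobian has spectral radius below one at every equilibrium of every organization of cap $h$. Then $h\le h_c$ by (iv), so (a) holds at every smaller cap.
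\item The rule $\beta h<\theta_*(1+b)$ is safe for every organization and every $\beta$, and no larger constant is.
\item For $\beta\le1$, backward induction gives every hierarchy a unique equilibrium at every cap. The transition is then due entirely to agents with more than one manager.
\end{itemize}

\section{Contraction below the Threshold}\label{sec:below}

We first describe the functions that can be built by stacking best responses.

\begin{definition}[Rules and Formulas]
A \emph{rule} of cap $h$ is an expression in finitely many distinct variables of the form
\[
\phi=\sum_j\pi_j\,X(a_j)\prod_{k\in C_j}W(a_k),\qquad \pi_j\ge0,\quad\sum_j\pi_j\le h .
\]
A \emph{formula} of cap $h$ is a finite rooted tree. Each internal vertex carries a rule of cap $h$, whose arguments are supplied by its children. Each leaf carries $0$ or a variable, and a variable may label several leaves.
\end{definition}

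For $h<\bar h$, a formula defines an analytic map $[0,h]^m\to[0,h]$. Every constant $c\in[0,h]$ is a formula, namely $cX(0)$. Every $\Phi_i$ is a rule with some variables identified.

\begin{definition}[Critical Cap]
A cap $h<\bar h$ is \emph{unstable} if some one-variable formula $T$ of cap $h$ has a fixed point $a\in[0,h]$ with $|T'(a)|>1$. Let $h_c$ be the infimum of the unstable caps, or $\bar h$ if there are none.
\end{definition}

\begin{lemma}[Degree-Free Bound]\label{lem:grad}
Let $h<\bar h$, and let $L$ bound both $|X'|/X$ and $W'/(W\ln(1/W))$ on $[0,h]$. Every rule of cap $h$ satisfies $\|\nabla\phi\|_1\le L\,\phi\ln(eh/\phi)\le Lh$.
\end{lemma}

\begin{proof}
Put $q_j=X(a_j)\prod_{k\in C_j}W(a_k)\in(0,1]$. The $j$th summand contributes at most
\[
L\pi_jq_j\Bigl(1+\sum_{k\in C_j}\ln\frac1{W(a_k)}\Bigr)\le L\pi_j\,q_j\ln(e/q_j).
\]
On $[0,1]$ the function $q\ln(e/q)$ is concave and increases from $0$ to $1$. Apply Jensen's inequality with weights $\pi_j/h$, placing the remaining weight on $q=0$.
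\end{proof}

For small $h$ we have $Lh\le1$, so $h_c>0$. Beyond that range, a single rule may amplify a perturbation. The next lemma shows that up to $h_c$ this effect disappears when perturbations are measured in suitable units.

\begin{lemma}[Contracting Weight]\label{lem:weight}
If $h<h_c$, there are $\kappa<1$ and a function $\omega$ on $[0,h]$, bounded above and below by positive constants, such that every rule of cap $h$ satisfies
\begin{equation}\label{eq:weight}
\sum_l|\partial_l\phi(\mathbf a)|\,\omega(a_l)\le\kappa\,\omega(\phi(\mathbf a))
\qquad\text{for all arguments in }[0,h].
\end{equation}
\end{lemma}

\begin{proof}
Fix $h'\in(h,h_c)$ and put $a_0=hX(h)$. For $a\in[0,h]$ define
\[
\tau(a)=\sup\bigl\{\|\nabla T(a_0,\dots,a_0)\|_1:\ T\text{ a formula of cap }h',\ T(a_0,\dots,a_0)=a\bigr\}.
\]
The set is nonempty because constants are formulas. A bare variable shows that $\tau(a_0)\ge1$.

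\emph{Step 1: $\tau$ is bounded.} For $T$ as above, $U=a_0X(T)/X(a)$ is a formula of cap $h'$ with $U(a_0,\dots,a_0)=a_0$. Identify all variables in which $U$ has a positive derivative at this point, and replace the others by the constant $a_0$. The resulting one-variable formula fixes $a_0$. As $h'$ is not unstable, the positive derivatives of $U$ sum to at most $1$. Likewise the negative ones sum to at least $-1$. Therefore
\[
\tau\le B:=\max_{[0,h]}\frac{2X}{a_0|X'|}.
\]

\emph{Step 2: a weak inequality.} Let $\phi$ be a rule of cap $h'$ whose arguments and value lie in $[0,h]$. Substituting formulas with disjoint sets of variables for its arguments gives
\begin{equation}\label{eq:weak}
\Sigma:=\sum_l|\partial_l\phi(\mathbf a)|\,\tau(a_l)\le\tau(\phi(\mathbf a)).
\end{equation}

\emph{Step 3: slack at cap $h$.} By Lemma~\ref{lem:grad} there is $\delta>0$ such that a rule of cap $h$ has $\|\nabla\phi\|_1\le\frac12$ wherever its value is below $\delta$. Choose an integer $m$ with $m\delta\,W'(a_0)/W(a_0)\ge B+1$, and put $\eta=W(a_0)^m(h'-h)/h'\in(0,1)$.

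Suppose that $\phi$ has cap $h$ and value $v=\phi(\mathbf a)\ge\delta$. The rule
\[
(1-\eta)\phi+\frac{\eta v}{W(a_0)^m}\,X(u_0)\,W(u_1)\cdots W(u_m)
\]
has cap $h'$. At $u_0=0$ and $u_1=\dots=u_m=a_0$ its value is still $v$. Applying \eqref{eq:weak} to it gives $(1-\eta)\Sigma+\eta(B+1)\le\tau(v)$. Since $\Sigma\le B$, we obtain $\Sigma\le\tau(v)-\eta$.

\emph{Step 4: the weight.} Put $\zeta=\eta/(Lh)$ and $\omega=\tau+\zeta$. The left side of \eqref{eq:weight} is $\Sigma+\zeta\|\nabla\phi\|_1$. It is at most $\tau(v)$ if $v\ge\delta$, and at most $\tau(v)+\zeta/2$ if $v<\delta$. In both cases it is at most $\omega(v)-\zeta/2$. Take $\kappa=1-\zeta/(2B+2\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By \eqref{eq:weight} and the chain rule, every row of the Jacobian of the iterate $\Phi^t$ has $\ell_1$ norm at most $\kappa^t\sup\omega/\inf\omega$. This number is therefore a Lipschitz constant of $\Phi^t$ in the maximum norm on $[0,h]^n$. A fixed point exists by Brouwer's theorem. Uniqueness, geometric convergence of the stakes and the bound on the spectral radius follow. Since $X$, $\ln X$ and $\ln W$ are Lipschitz on $[0,h]$, the error after $t$ rounds is $O(\kappa^t)$ in each effort and $O(n\kappa^t)$ in each $\ln(p_ix_i)$.
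\end{proof}

\section{Intractability above the Threshold}\label{sec:above}

Call a formula \emph{guarded} if each occurrence of a variable $u$ is in a summand of the form $\pi X(0)W(u)$. Guarded formulas are the ones we shall wire together into an organization.

\begin{lemma}[Universality]\label{lem:univ}
If $h_c<h<\bar h$, there is a closed interval $J\subset(0,h)$ of positive length such that, for every $m$, each continuous $U:[0,h]^m\to J$ is a uniform limit of guarded formulas of cap $h$.
\end{lemma}

\begin{proof}
\emph{Step 1: an amplifier.} Take an unstable cap $h_1<h$, with formula $T$ and fixed point $a$. A formula other than a bare variable is identically zero or everywhere positive, so $a>0$. Choose $a_0>0$ so small that $hX(a_0)\ge h_1$ and $a_0<hX(h)$. The maps
\[
u\mapsto \frac{aX(u)}{X(a_0)}\qquad\text{and}\qquad u\mapsto \frac{a_0X(u)}{X(a)}
\]
are then rules of cap $h$ with nonzero derivatives. The first sends $a_0$ to $a$, and the second sends $a$ to $a_0$. Place a high iterate of $T$ between them, and compose the result with itself. This gives a formula $A$ with $A(a_0)=a_0$ and $\Lambda=A'(a_0)>1$.

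By Koenigs' linearization theorem \citep[Theorem~8.2]{Milnor}, there is a real analytic function $P$ near $0$ with $P(0)=a_0$, $P'(0)=1$ and $P(\Lambda t)=A(P(t))$. This identity extends $P$ to an analytic map $\mathbb R\to[0,h]$. Let $J$ be a small closed interval around $a_0$ on which $P$ has a local inverse $P^{-1}$ with $P^{-1}(a_0)=0$.

\emph{Step 2: linear operations.} The rule $N(u)=a_0X(u)/X(a_0)$ fixes $a_0$ and has negative derivative. For $\lambda_1,\lambda_2\in[0,\frac12]$, the expression
\[
\lambda_1N(u_1)+\lambda_2N(u_2)+(1-\lambda_1-\lambda_2)a_0
\]
is a formula of cap $h$. We may pass each input through $A^r$ or $N\circ A^r$, with $r$ as large as we like. So for any reals $c_1,c_2$ there is a formula $S$ with $S(a_0,a_0)=a_0$ and $\nabla S(a_0,a_0)=(c_1,c_2)$.

\emph{Step 3: small signals.} Let $\mathcal G$ consist of the continuous $G:[0,h]^m\to\mathbb R$ for which there are guarded formulas $T_\delta$, defined for all small $\delta>0$, with
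\[
(T_\delta-a_0)/\delta\to G\quad\text{uniformly as }\delta\to0 .
\]
This set contains the constants and is closed under uniform limits. It is a vector space, by first order expansion of the formulas $S$. It has two further properties.
\begin{itemize}
\item If $G\in\mathcal G$, then $P\circ G$ is a uniform limit of guarded formulas. Indeed, with $\delta=\Lambda^{-r}$ we have $A^r(T_\delta)=P(\Lambda^rP^{-1}(T_\delta))\to P\circ G$.
\item If $V$ is a variable or a uniform limit of guarded formulas, then $W\circ V\in\mathcal G$. Take $T_\delta=a_0X(0)+\delta X(0)W(V_\delta)$, where $V_\delta$ is the variable itself or a guarded formula tending to $V$.
\end{itemize}

\emph{Step 4: products.} By these two properties, $G\in\mathcal G$ implies $\chi\circ G\in\mathcal G$, where $\chi=W\circ P$. The function $\chi$ is nonconstant and bounded on $\mathbb R$, so $\chi''(t_0)\ne0$ for some $t_0$. As $s\to0$,
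\[
s^{-2}\bigl[\chi(t_0+sG)-2\chi(t_0)+\chi(t_0-sG)\bigr]\to\chi''(t_0)\,G^2
\]
uniformly. Hence $\mathcal G$ is closed under squaring, and so it is an algebra. It separates points because it contains $W$ of each variable. By the Stone--Weierstrass theorem it contains every continuous function, in particular $P^{-1}\circ U$. The first property in Step~3 completes the proof.
\end{proof}

A \emph{circuit} of cap $h$ assigns to each of finitely many nodes a guarded formula of cap $h$ whose variables are other nodes. We turn it into an organization as follows. Create an agent for each internal vertex and each leaf $0$ of each formula. Identify a leaf labeled by a node $u$ with the root agent of $u$'s formula. For each summand $\pi_jX(a_j)\prod_{k\in C_j}W(a_k)$ at agent $i$, draw arcs to $j$ from $i$ and from every $k\in C_j$, and set $h_{ij}=\pi_j$. All other shares are zero. This construction is purely combinatorial, so it makes sense for any cap.

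\begin{lemma}[Assembly]\label{lem:assembly}
The resulting graph is acyclic, and $C_{ij}=C_j$ for every summand.
\end{lemma}

\begin{lemma}[Threshold Gates]\label{lem:gates}
Suppose that $h_c<h<\bar h$, or that the model is EP with $\beta>1$ and $h>\bar h$. There are $0<w_0<w_1\le1$ with the following property, where the \emph{signal} of an agent is $\xi=(\E g(x)-w_0)/(w_1-w_0)$.

For every affine function $\ell$ of $m$ signals there are $\varepsilon>0$ and a guarded formula of cap $h$ with rational coefficients, called the \emph{gate $\ell$}. In every $\varepsilon$-Nash equilibrium of a circuit of cap $h$ that contains this gate, the signal of its root satisfies
\[
-0.01\le\xi\le1.01,\qquad \ell\le-0.01\Rightarrow\xi\le0.01,\qquad \ell\ge0.01\Rightarrow\xi\ge0.99 .
\]
Where $|\ell|\ge0.01$, exact best responses in the gate are unique and depend continuously on its inputs.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:gates}.

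\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Call a signal \emph{low} if it is within $0.01$ of $0$, and \emph{high} if it is within $0.01$ of $1$.

(i) A \emph{switch} consists of two nodes, each applying the gate $\xi-\frac12$ to the other. Under exact best responses, this gate maps the interval of attainable low signals continuously into itself, and likewise the interval of attainable high signals. It has a fixed point in each. So a switch has a low and a high pure equilibrium. Take $\Omega(n)$ disjoint switches.

(ii) We reduce from {\sc Pure-Circuit}. An instance has gates of two kinds, each on three distinct nodes, and every node is the output of exactly one gate. A solution labels the nodes with $0$, $1$ or $\bot$ so that the following hold.
\begin{itemize}
\item A NOR gate has output $1$ if both inputs are $0$, and output $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
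\end{itemize}
Finding a solution is PPAD-complete, even with bounded degrees \citep[Theorem~2.1 and Remark~2]{DFHM}.

Represent NOR by the gate $\frac12-\xi_u-\xi_v$. Represent the two outputs of PURIFY by the gates $\xi_u-\frac13$ and $\xi_u-\frac23$. Let $\varepsilon$ be the smallest of the three constants from Lemma~\ref{lem:gates}. Given an $\varepsilon$-Nash equilibrium, compute each root's signal within $0.01$, which needs only a fixed table of values of $g$. Label the node $0$ if the result is at most $0.1$, label it $1$ if it is at least $0.9$, and use $\bot$ otherwise.

For NOR, two inputs $0$ give $\ell\ge0.28$, and one input $1$ gives $\ell\le-0.38$. For PURIFY, the first output is high if $\xi_u\ge\frac12$, and the second is low if $\xi_u\le\frac12$. An input labeled $0$ or $1$ is copied to both. So the labels form a solution. The three formulas have constant size and the instance has bounded degrees, so all sets $R_i$ and $E_i$ have bounded size.

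(iii) We reduce from 3SAT. For each variable take a switch, and let $\xi$ be the signal of one of its nodes. Represent the positive literal by the gate $\xi-\frac23$ and the negative literal by $\frac13-\xi$. Represent each clause by the gate $\xi_1+\xi_2+\xi_3-\frac12$ on its literals. Combine the clauses in a binary tree of gates $\xi_1+\xi_2-\frac32$. Let $n_0$ be the number of agents so far. Add $m=\lceil\ln n_0\rceil$ nodes that apply the gate $\xi-\frac12$ to the top of this tree. Call their root agents \emph{directors}, and let $n_1$ be the new number of agents.

Suppose that the instance is satisfiable. Set the switches accordingly, and let the remaining agents best respond in order of dependence. This is a pure equilibrium in which all directors are high. Now suppose that it is unsatisfiable, and take any equilibrium. Declare a variable true when its signal exceeds $\frac12$. Every false literal is low. Some clause has only false literals, so that clause is low, and then so are all directors.

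Put $w_-=w_0+0.01(w_1-w_0)$ and $w_+=w_0+0.99(w_1-w_0)$. Add $n_2=\lceil n_1w_-^{-m}\rceil$ workers, each with an arc from every director. The workers hold no shares and nobody holds shares in them. They therefore produce full time and change nobody's incentives. In the satisfiable case some equilibrium has output at least $n_2w_+^m$. In the unsatisfiable case every equilibrium has expected output at most $n_1+n_2w_-^m\le2n_2w_-^m$. The total size $n$ is polynomial in $n_0$, so the ratio $\frac12(w_+/w_-)^m$ exceeds $n^c$ for some $c>0$ and all large instances.

(iv) Let $T$ be the formula of the gate $\xi-\frac12$. We have $T(a)<a$ at the stake with signal $\frac14$, and $T(a)>a$ at the stake with signal $\frac34$. Between them lies a fixed point with $T'(a)\ge1$. It gives an equilibrium of the switch in which both roots have stake $a$. The dependence among the other agents is acyclic, and eliminating them yields $\det(I-D\Phi)=1-T'(a)^2\le0$. So $D\Phi$ has a real eigenvalue at least $1$.
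\end{proof}

\paragraph{A Note on Transitive Influence.}
A positive threshold relies on influence passing to all descendants. If the sets $R_i$ could be arbitrary, the organizations above could be reproduced at any positive cap. Let $D$ bound the depth of the gates. Give an agent at depth $d$ in her gate $r(D-d)$ extra influencers, who hold no shares and influence nobody else. This multiplies every stake by $g(1)^{-r}$, so all shares can be scaled by $g(1)^r$.

\section{Related Work}

The model is due to \citet{NN}. Besides their Jacobian condition for general networks, they give $h<(1+b)/\beta^2$ as a sufficient condition for uniqueness in hierarchies.\footnote{They also describe this condition as tight. Their example concerns the first order condition for maximizing $x-x^2/2+e^{-2x}/2$. It has the solutions $0$ and $0.797$, but only the second is a best response. So the example does not conflict with Theorem~\ref{thm:location}(c).} By Theorem~\ref{thm:location}, this condition is not sufficient for acyclic organizations when $\beta$ is small, and it is conservative by a factor of about $\beta^2/2$ when $\beta$ is large.

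Conditions for uniqueness go back to \citet{Rosen}. For network games, spectral conditions for uniqueness or convergence were developed by \citet{BCZ}, \citet{BKD}, \citet{PO} and \citet{BKS}. They apply to a given network, and either assume linear best responses (up to truncation) or bound derivatives over all profiles. Here the derivatives depend on the effort levels, and the threshold is determined by which combinations of levels can occur together.

On the computational side, \citet{PP} prove PPAD-hardness for public goods games on directed networks, and \citet{HM} establish complexity thresholds for network Cournot competition. The work closest in spirit to Section~\ref{sec:above} is that of \citet{CPY}, who derive PPAD-hardness from a single non-monotone market together with linear utilities. Our reduction starts from the theorem of \citet{DFHM}. The pattern of a uniqueness threshold that is also a computational threshold comes from the hard-core model \citep{Weitz,Sly}.

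Several of our tools are borrowed. Measuring contraction with a weight that depends on the state is the potential method of correlation decay; see \citet{LLY}. Defining the weight as a supremum over all compositions follows the construction of norms for the joint spectral radius \citep{RS}. Obtaining polynomials from finite differences of a nonlinearity is standard in the theory of neural networks \citep{LLPS,KL}.

\section{Summary and Future Work}

In the EP model on acyclic organizations, one critical cap separates a regime with a unique and quickly reached equilibrium from a regime in which, in the worst case, both efforts and output are hard to predict. For general technologies, within the regular range, this cap is also the boundary of Jacobian stability.

We have no closed form for $\theta_c(\beta)$ when $0<\beta<3$. We also do not know the behavior at the critical cap, or the threshold when each agent has at most a fixed number of managers. Below the threshold every reward scheme has a well defined output that is easy to evaluate. How well the best scheme can be approximated there is a natural next question.

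\appendix
\section*{Appendices}

\section{Proofs for the Circuit Construction}\label{app:gates}

\subsection{Proof of Lemma~\ref{lem:assembly}}

\begin{proof}
Arcs enter only agents that are arguments of $X$. By guardedness, no root is such an argument. So roots and arguments of $W$ have no ancestors. An arc leaving an argument of $X$ goes down the tree of its own formula. Hence the graph is acyclic, and $R_j=R_i\cup\{i\}\cup C_j$ for each summand at $i$.

It remains to check that the members of $C_j$ are distinct agents outside $R_i\cup\{i\}$. Climb from $i$ through parents in the tree for as long as the current vertex is an argument of $X$. The set $R_i\cup\{i\}$ consists of the vertices of this chain and the arguments of $W$ in the summands that link them. These linking summands have no variable as an argument, because a summand with a variable has the leaf $0$ under $X$. Thus $R_i\cup\{i\}$ lies within $i$'s own formula and contains no child of $i$. On the other hand, $C_j$ consists either of distinct children of $i$ that are not variables, or of the root of one other formula.
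\end{proof}

\subsection{Proof of Lemma~\ref{lem:gates}}

\begin{proof}
We begin with the effect of $\varepsilon$. In a fixed gate, every agent has a bounded number of ancestors, so her productivity is bounded below. The input agents have productivity $1$. On any compact set of pairs $(a,x)$ in which $x$ is not optimal for the stake $a$, the loss from playing $x$ is bounded below by a positive constant. Such efforts therefore have probability $O(\varepsilon)$ in an $\varepsilon$-Nash equilibrium. In particular, for stakes in a compact subset of $[0,\bar h)$,
\begin{equation}\label{eq:approx}
\E x_i=X(a_i)+o(1),\qquad \E g(x_i)=W(a_i)+o(1),
\end{equation}
uniformly as $\varepsilon\to0$.

\emph{Case 1: $h_c<h<\bar h$.} Let $[w_0,w_1]=W(J)$, with $J$ from Lemma~\ref{lem:univ}. Regard $\ell$ as a function of the input stakes, through the signals $(W(a_u)-w_0)/(w_1-w_0)$. Take a continuous $U:[0,h]^m\to J$ that equals $\min J$ where $\ell\le-0.005$ and $\max J$ where $\ell\ge0.005$. Approximate it by a guarded formula $T$ so closely that the corresponding signals differ by less than $0.005$. By continuity we may lower the coefficients of $T$ slightly to rational numbers.

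By Lemma~\ref{lem:assembly}, \eqref{eq:stake} and \eqref{eq:approx}, the stake of the root equals $T$ of the input stakes up to $o(1)$. This gives the three bounds for small $\varepsilon$. Exact best responses are unique and continuous throughout.

\emph{Case 2: the EP model with $\beta>1$ and $h>\bar h$.} Let $w_0=e^{-\beta(1-\bar y)}$ and $w_1=1$. A stake above $\bar h$ produces the signal $1$. A stake just below $\bar h$ produces a signal just below $0$. At the stake $\bar h$, the optimal efforts have signals $0$ and $1$.

Write $\ell=c_0+\sum_uc_ug_u$, where $g_u=\E g(x_u)\in[0,1]$. With small parameters $\pi,\gamma>0$, give the root the summands
\[
\gamma c_u\,X(0)W(u)\quad\text{if }c_u\ge0,\qquad\qquad
\frac{\gamma|c_u|}{\pi|X'(0)|}\,X\bigl(\pi X(0)W(u)\bigr)\quad\text{if }c_u<0 .
\]
In the organization, the factor $W(u)$ takes the value $g_u$. All agents of the gate other than the root have stakes at most $\pi<\bar h$. As $\pi\to0$, we have $(X(\pi g_u)-1)/(\pi|X'(0)|)\to-g_u$ uniformly.

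Fix $\pi$ small. Add a constant summand, with coefficient $\bar h+O(\gamma)$, chosen so that under exact best responses the stake of the root is $\bar h+\gamma\tilde\ell$ with $|\tilde\ell-\ell|<0.004$. Then fix $\gamma$ so small that the constant coefficient is positive, the coefficients sum to less than $h$, and every stake within $\gamma(\max|\ell|+1)$ of $\bar h$ produces signals in $[-0.005,1]$. Make the coefficients rational by a small perturbation.

For small $\varepsilon$, \eqref{eq:approx} shows that $|\tilde\ell-\ell|<0.005$ in any $\varepsilon$-Nash equilibrium. If $|\ell|\ge0.01$, the root's stake is thus at least $0.005\gamma$ away from $\bar h$, on the side given by the sign of $\ell$. There her best response is unique and continuous. The three bounds follow from the compactness remark at the start of the proof.
\end{proof}

\section{Proofs for the Exponential Productivity Model}\label{app:ep}

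We use normalized stakes and coefficients throughout. On $(0,\frac12)$, the left side of the first equation in \eqref{eq:star} decreases and the right side increases. Evaluating them at $0.225$ and $0.23$ shows that $z$ lies between these numbers. Put $K=ze^{2-2z}$. Then
\begin{equation}\label{eq:numbers}
1<K<1.1,\qquad \frac K{\theta_*}=(1-z)e^{2z}>1.2,\qquad \frac K{e^2}=\frac1{\theta_*}-1,\qquad \theta_*<\frac78 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:location}(a)}

We use the explicit weight
\[
\sigma(y)=\min\{y\ln(K/y),\,1-y\}.
\]
On $[0,1]$ it is concave and nonnegative, with $\sigma(0)=0$ and $\sigma\le K/e<\frac12$.

\begin{lemma}\label{lem:sigma}
For $y\in[0,1)$ and $s\ge0$, let $q=\theta_*(1-y)e^{-s}$. Then $\theta_*e^{-s}\bigl[\sigma(y)+(1-y)s\bigr]\le\sigma(q)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:two}
\sigma(y)\le y+\frac1{\theta_*}-1,\qquad\qquad \sigma(y)\le(1-y)\ln\frac K{\theta_*(1-y)} .
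\end{equation}
The first bound holds because the maximum of $y\ln(K/y)-y$ is $K/e^2$. For the second, let
\[
\Delta(y)=(1-y)\ln\frac K{\theta_*(1-y)}-y\ln\frac Ky .
\]
At $y=z$ the two logarithms are $2z$ and $2-2z$, which gives $\Delta(z)=\Delta'(z)=0$. Also $\Delta''(y)=1/y-1/(1-y)$. So $\Delta$ is convex on $[0,\frac12]$ and hence nonnegative there. It is concave on $[\frac12,\frac35]$, and \eqref{eq:numbers} gives $\Delta(\frac35)>\frac25\ln3-\frac35\ln\frac{11}6>0$. So it is nonnegative there too. For $y\ge\frac35$, the logarithm in \eqref{eq:two} exceeds $\ln3>1$, and $\sigma(y)\le1-y$ suffices.

Let $Q$ be the left side of the claimed inequality. The second bound in \eqref{eq:two} gives $Q\le q\ln(K/q)$. The first gives
\[
Q+q\le e^{-s}\bigl[1+\theta_*(1-y)s\bigr]\le e^{-s}(1+s)\le1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:location}(a)]
Let $\theta=\lambda\theta_*$ with $0<\lambda<1$. Since $\theta<1\le\bar\theta$, Theorem~\ref{thm:main}(b)(i) shows that it suffices to prove uniqueness at every such cap. The equilibrium conditions $\psi(y_i)=\alpha_i$ read $\mathbf y=F(\mathbf y)$, where
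\[
F_i(\mathbf y)=\sum_j\pi_j(1-y_j)e^{-s_j},\qquad
s_j=\beta\sum_{k\in C_{ij}\cup\{i\}}(1-y_k),\qquad \pi_j=\frac{\beta h_{ij}}{1+b}.
\]
The map $F$ takes values in $[0,\theta]^n$, and we work on that cube. Fix $i$, and write $v=F_i(\mathbf y)$ and $r_j=(1-y_j)e^{-s_j}$. We use in turn $\sigma(y_k)\le1-y_k$, Lemma~\ref{lem:sigma}, and Jensen's inequality with $\sigma(0)=0$:
\[
\sum_k|\partial_kF_i|\,\sigma(y_k)
\le\sum_j\pi_je^{-s_j}\bigl[\sigma(y_j)+(1-y_j)s_j\bigr]
\le\sum_j\frac{\pi_j}{\theta_*}\,\sigma(\theta_*r_j)
\le\lambda\,\sigma(v/\lambda).
\]
Moreover $\lambda\sigma(v/\lambda)=\min\{v\ln(K\lambda/v),\lambda-v\}\le\sigma(v)-(1-\lambda)v$. Since every $1-y_k$ exceeds $\frac18$, we also have
\[
\sum_k|\partial_kF_i|\le8\sum_j\pi_jr_j(1+s_j)\le8\sum_j\pi_jr_j\ln\frac e{r_j}\le8v\ln\frac ev\le24v+\frac12 .
\]
The last step holds because the maximum of $8v\ln(e/v)-24v$ is $8e^{-3}$. Put $\zeta=(1-\lambda)/24$ and $\omega=\sigma+\zeta$, so that $\zeta\le\omega\le1$. Adding the two estimates gives
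\[
\sum_k|\partial_kF_i|\,\omega(y_k)\le\omega(v)-\zeta/2\le(1-\zeta/2)\,\omega(v).
\]
As in the proof of Theorem~\ref{thm:main}(a), a high iterate of $F$ is a contraction, so the fixed point is unique.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:location}(b)}

\begin{proof}
We describe a stake $\alpha$ by its management effort $y=\psi^{-1}(\alpha)$. A rule with one summand then reads $\psi(y)=\pi(1-y_j)\exp(-\beta\sum_k(1-y_k))$. Logarithmic differentiation gives
\begin{equation}\label{eq:diff}
dy=\frac y{1-\beta y}\Bigl(-\frac{dy_j}{1-y_j}+\beta\sum_kdy_k\Bigr).
\end{equation}

\emph{The bound $\theta_c\le\theta_*e^{2\beta}$.} Since $\theta_c\le\bar\theta=1$, we may assume that $\theta_*e^{2\beta}<1$. We use three types of agents, at which Lemma~\ref{lem:sigma} is tight:
\[
\begin{array}{c|c|c|c|c}
\text{type }r&\text{effort }y_r&\text{subordinate }j(r)&\text{exponent }s_r&\text{weight }v_r\\ \hline
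1&z&1&2-4z&2z(1-z)\\
2&ze^{-2z}&1&2-2z&2y_2\\
3&2\theta_*-1&2&0&1-y_3
\end{array}
\]
Using $\theta_*=\frac z{1-z}e^{2-4z}$ and $y_2=1/\theta_*-1$, one checks in each row that
\begin{equation}\label{eq:types}
y_r=\theta_*(1-y_{j(r)})e^{-s_r},\qquad v_r=y_r\Bigl(\frac{v_{j(r)}}{1-y_{j(r)}}+s_r\Bigr).
\end{equation}
Give type $r$ a single summand, with a subordinate of type $j(r)$ and $m_r=\lceil s_r/(\beta(1-y_3))\rceil$ co-managers of type $3$. By the first identity, the coefficient that produces the effort $y_r$ is
\[
\pi_r=\theta_*\,e^{\beta(1-y_r)}\,e^{\beta m_r(1-y_3)-s_r}\le\theta_*e^{2\beta}.
\]
Since $\beta m_rv_3\ge s_r$, equation \eqref{eq:diff} and the second identity show that the absolute derivatives of this rule, weighted by $v$, sum to at least $v_r/(1-\beta y_r)>v_r$.

Substitute these rules into one another to depth $t$, with distinct variables at the leaves. The gradient of the resulting formula has $\ell_1$ norm growing exponentially in $t$. Only three effort levels occur, so the same is true in terms of stakes. By Lemma~\ref{lem:weight}, this is impossible at a cap below $\theta_c$.

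\emph{The bound $\theta_c<1$.} Let $q>0$ be small and $\theta=1-q$. A first rule has coefficient $\theta$, no co-managers, and the variable as its subordinate. At input effort $q$, its effort $y$ satisfies $\psi(y)=(1-q)^2$. A second rule has the leaf $0$ as its subordinate and $m$ copies of the first rule as co-managers. Here $m$ is the largest integer with $\theta e^{-\beta m(1-y)}\ge\psi(q)$. Choose its coefficient, at most $\theta$, so that its effort is $q$.

This formula has a fixed point at effort $q$. By \eqref{eq:diff}, its derivative there has absolute value at least $yq\beta m/(1-\beta y)$. Since $\beta\le1$,
\[
2q\ge\psi(1)-\psi(y)\ge\int_y^1(1-\beta u)\,du\ge\tfrac12(1-y)(1-\beta y).
\]
The absolute derivative is therefore at least
\[
\frac y4\,\beta m(1-y)\ge\frac y4\Bigl(\ln\frac\theta{\psi(q)}-\beta\Bigr).
\]
As $q\to0$ we have $y\to1$, and this bound tends to infinity. The derivative at a fixed point is the same in efforts as in stakes, so some cap below $1$ is unstable.
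\end{proof}

\subsection{Proof of Theorem~\ref{thm:location}(c)}

\begin{proof}
For $\beta\ge3$,
\[
\psi\Bigl(\frac1{\beta+2}\Bigr)\ge\frac{e^{4\beta/5}}{\beta+2}>\frac\beta2+\frac1{2\beta}\ge\bar\theta .
\]
The middle inequality holds at $\beta=3$. It persists because the logarithmic derivative of its left side is at least $\frac35$, while that of its right side is at most $\frac13$. So at any cap $\theta<\bar\theta$, all management efforts are at most the smaller root $\hat y$ of $\psi(\hat y)=\theta$, and $\hat y<1/(\beta+2)$.

Regard a rule as a map from efforts to an effort $y$, with stake $\alpha=\psi(y)>0$. The calculation of Lemma~\ref{lem:grad} bounds the $\ell_1$ norm of the gradient of $\alpha$ by $\alpha\ln(e\theta/\alpha)/(1-\hat y)$. We also have $dy/d\alpha=y/(\alpha(1-\beta y))$ and $\theta/\alpha\le\hat y/y$. Hence the gradient of $y$ has norm at most
\[
\frac{y\ln(e\hat y/y)}{(1-\hat y)(1-\beta\hat y)}\le\frac{\hat y}{1-(\beta+1)\hat y}<1 .
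\]
No cap below $\bar\theta$ is unstable, so $\theta_c=\bar\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ep}}

\begin{proof}
Let $h>h_c$. If $h_c<\bar h$, apply Theorem~\ref{thm:main}(b) at a cap strictly between $h_c$ and $\min\{h,\bar h\}$. Organizations of that cap also have cap $h$. If $h_c=\bar h$, then $\beta>1$ by Theorem~\ref{thm:location}(b), and Lemma~\ref{lem:gates} applies at cap $h$. The proofs of (i)--(iii) use only Lemmas~\ref{lem:assembly} and~\ref{lem:gates}, so they hold unchanged.
\end{proof}

\end{document}
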